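# Levels versus Quantifier Alternation in First-Order Translations of mini-gringo Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered completion with level mapping captures the stable models of a mini-gringo program by a $\forall\exists$ sentence with auxiliary functions. On a model with $n$ symbolic constants, these functions may have to tell all $n$ constants apart. We determine how far this can be reduced, counting as *levels* the classes of symbolic constants that the auxiliary symbols distinguish. We work with standard interpretations. We assume that numerals precede symbolic constants and that every symbolic constant is immediately followed by another, as in the lexicographic order of identifiers.

For every $d\ge2$ and $\varepsilon>0$, the finite and infinite stable models of any program are captured by a sentence with $d$ quantifier blocks and one unary auxiliary function. On models with $n$ symbolic constants, this function needs only $O((\log^{(d-1)}n)^\varepsilon)$ values, where $\log^{(k)}$ is the $k$-fold logarithm. Conversely, every sentence with $d$ blocks that captures the finite stable models of reachability or transitive closure needs $(\log^{(d-1)}n)^{\Omega(1)}$ levels. This holds whichever auxiliary predicates and integer-valued functions it uses. Thus each additional quantifier block buys exactly one more logarithm. If order comparisons are applied only to integers, these two programs need $n^{\Omega(1)}$ levels. The upper bound uses arithmetic coding and is not meant as a practical translation.

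## 1 Introduction

To reason about an answer set program with a classical theorem prover, one needs a sentence that describes its stable models. Completion provides such a sentence for tight programs. For recursive programs, the sentence must also exclude atoms that only justify one another. Consider the reachability program $\Pi_R$:
$$
\{e(X,Y)\},\qquad \{src(X)\},\qquad reach(X)\leftarrow src(X),\qquad reach(Y)\leftarrow reach(X)\land e(X,Y).
$$
The choice rules supply an arbitrary graph and an arbitrary set of sources. The completion allows $reach$ to hold on a cycle that no source can reach.

Ordered completion [Asuncion et al., 2012] removes such models by describing the order of derivation. [Heuer, 2025] extends it to the mini-gringo language and gives a variant with level mapping that is also correct for infinite models. For $\Pi_R$, the essential part of this variant is
$$
\forall Y\big(reach(Y)\to src(Y)\lor\exists X(reach(X)\land e(X,Y)\land 0\le lvl_{reach}(X)<lvl_{reach}(Y))\big).
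$$
On a path with $n$ vertices, this formula requires $n$ different levels.

It is not obvious that another sentence must do the same. The logic used for mini-gringo contains integer arithmetic and a total order on all terms, and the formula above uses very little of either. The goal of this paper is to find out how many levels are needed when all of this logic is available.

The answer depends on the number of quantifier blocks. The table gives it for $\Pi_R$, on stable models with $n$ symbolic constants. It assumes that numerals precede symbolic constants and that every symbolic constant is immediately followed by another.

| Sentences | Necessary, for some $\varepsilon>0$ depending on the sentence | Sufficient, for every $\varepsilon>0$ |
|---|---|---|
| order comparisons on integers only | $n^{\varepsilon}$ | $n+1$ (ordered completion) |
| $\forall\exists$ | $(\log n)^{\varepsilon}$ | $(\log n)^{\varepsilon}$ |
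| $\forall\exists\forall$ | $(\log\log n)^{\varepsilon}$ | $(\log\log n)^{\varepsilon}$ |
| $d\ge 2$ blocks | $(\log^{(d-1)}n)^{\varepsilon}$ | $(\log^{(d-1)}n)^{\varepsilon}$ |

The bounds hold for all sufficiently large $n$. The upper bounds in the last three rows hold for *every* mini-gringo program, with a single unary function regardless of the arities in the program.

The closest earlier result is the theorem of [Schwentick, 1996] that a fixed number of auxiliary unary predicates cannot express connectivity of ordered graphs. Our lower bound builds on his method. We compare the results in Section 6.2.

Section 2 reviews the necessary background, and Section 3 defines translations and their levels. Section 4 proves the lower bounds. Section 5 constructs the matching translation and discusses its limitations. Section 6 concludes with related and future work.

## 2 Review: Programs and Formulas

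We follow the definitions of [Heuer, 2025] and recall only what our proofs use. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. We set $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$.

### 2.1 Programs and Standard Interpretations

The *precomputed terms* are the numerals, the elements of a countably infinite set $S$ of symbolic constants, and the symbols $\mathit{inf}$ and $\mathit{sup}$. We identify numerals with integers. The precomputed terms carry a total order that extends the order of the integers, with least element $\mathit{inf}$ and greatest element $\mathit{sup}$. The definition of mini-gringo leaves the rest of this order open. Throughout the paper we make the following assumption.

> **(O)** Every numeral is smaller than every symbolic constant, and every $x\in S$ has an immediate successor $x^+$, which belongs to $S$.

The second condition holds if $S$ is ordered like $\mathbb N$. It also holds for the lexicographic order of identifiers, where $x^+$ is obtained by appending the smallest character to $x$.

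A ground term $t$ has a finite set $vals(t)$ of precomputed values. A precomputed term is its own only value. The values of a compound term are numerals, and they are computed from those values of its immediate subterms that are numerals.

An *instance* of a rule replaces its variables by precomputed terms. The transformation $\tau$ turns instances into propositional formulas. It reads a body literal or comparison as a disjunction over the values of its terms, and a head as a conjunction over these values.

For a program $\Pi$, the letter $I$ always denotes a set of precomputed atoms over the predicates of $\Pi$. A constant *occurs* in $I$ if it is an argument of an atom of $I$.

Formulas are written over the signature $\sigma_0$, with a sort *general* and a subsort *integer*. It contains the predicates of the program, the precomputed terms as object constants, the integer operations $+,-,\times,|\cdot|$, and the comparisons. The *standard interpretation* of $I$ has the precomputed terms as its domain, gives the built-in symbols their usual meaning, and makes exactly the atoms of $I$ true. An *extension* of $I$ additionally interprets some auxiliary symbols. We consider no other interpretations.

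### 2.2 Derivations

**Definition 2.1 (Derivation).** Let $H\subseteq I$. An instance $R$ *derives* $p(\mathbf r)$ from $H$ if

1. its head is $p(\mathbf t)$ or $\{p(\mathbf t)\}$ with $\mathbf r\in vals(\mathbf t)$,
2. $I\models\tau(Body(R))$, and
3. for every positive body literal $q(\mathbf t')$ there is $\mathbf r'\in vals(\mathbf t')$ with $q(\mathbf r')\in H$.

A *derivation* is a finite sequence of atoms of $I$, each derived from its predecessors by an instance of a rule of $\Pi$.

The well-support theorem [Heuer, 2025, Chapter 3] characterises the stable models as follows. The set $I$ is stable iff $I\models\tau(\Pi)$ and there is a strict well-founded partial order $\prec$ on $I$ such that every $a\in I$ is derived from $\{b\in I\mid b\prec a\}$ by some instance. We use it in the following form.

**Lemma 2.2.** *$I$ is a stable model of $\Pi$ iff $I\models\tau(\Pi)$ and every atom of $I$ occurs in a derivation.*

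*Proof.* Given $\prec$, we argue by well-founded induction. An atom $a$ is derived from finitely many smaller atoms, one for each positive body literal. We concatenate their derivations and append $a$.

Conversely, let $len(a)$ be the least length of a derivation containing $a$, and put $b\prec a$ iff $len(b)<len(a)$. A shortest derivation containing $a$ ends in $a$, and all its earlier atoms are smaller than $a$. ∎

### 2.3 Quantifier Prefixes

A formula is $\forall_d$ if it is equivalent to a prenex formula with $d$ alternating, possibly empty, quantifier blocks, the first of which is universal. The class $\exists_d$ is defined dually. Quantifiers of both sorts count. Both classes are closed under conjunction and disjunction.

By the Davis–Putnam–Robinson–Matiyasevich theorem, every computably enumerable relation on the integers has an existential definition in terms of addition and multiplication [Matiyasevich, 1993]. A computable relation is therefore both $\exists_1$ and $\forall_1$, and its definition can be merged into the innermost block of a prenex formula. When showing that a formula is $\forall_d$ or $\exists_d$ with $d\ge1$, we may thus treat computable relations between integer terms as atomic.

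## 3 Translations and Their Levels

To compare ordered completion with arbitrary alternatives, we need definitions that do not refer to the shape of a sentence.

**Definition 3.1 (Translation).** Let $F$ be a sentence over $\sigma_0$ extended by auxiliary predicates and auxiliary integer-valued functions of any arities. $F$ is a *translation* of $\Pi$ if, for every $I$,
$$
I\text{ is a stable model of }\Pi\quad\text{iff}\quad\text{some extension of }I\text{ satisfies }F.
$$
It is a *finite translation* if this holds for every finite $I$. It is *order-free* if $<,>,\le,\ge$ are applied only to terms of sort integer.

In these terms, [Heuer, 2025] shows that ordered completion is a finite translation and that ordered completion with level mapping is a translation. Both are $\forall_2$.

**Definition 3.2 (Levels).** An extension has *at most $L$ levels* if $S$ can be partitioned into at most $L$ classes with the following property. Let $g$ be any permutation of the precomputed terms that maps each class onto itself and fixes all terms outside $S$. Then each auxiliary symbol has the same value at $g(\mathbf x)$ as at $\mathbf x$, for all $\mathbf x$.

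For a stable model $I$, let $lev_F(I)$ be the least $L$ such that some extension of $I$ with at most $L$ levels satisfies $F$. If there is no such $L$, it is $\infty$. Let $lev_F(n)$ be the supremum of $lev_F(I)$ over the stable models in which at most $n$ symbolic constants occur.

If the only auxiliary symbol is a unary function, the number of levels is the number of values that it takes on $S$. For symbols of higher arity, the definition counts classes of interchangeable constants. It places no restriction on the behaviour of auxiliary symbols on integers.

**Example 3.3.** Besides $\Pi_R$, we consider the transitive closure program $\Pi_{TC}$:
$$
\{e(X,Y)\},\qquad t(X,Y)\leftarrow e(X,Y),\qquad t(X,Y)\leftarrow e(X,Z)\land t(Z,Y).
$$
For both programs, the ordered completion with level mapping is order-free. It needs at most $n+1$ levels, because assigning level $0$ to all false atoms makes the constants outside $I$ interchangeable. For $\Pi_R$, the path from the introduction shows that it needs at least $n$.

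## 4 Lower Bounds

In this section, $\Pi$ is $\Pi_R$ or $\Pi_{TC}$. We first define candidate models that depend on two permutations. We then show that a sentence sees only a short summary of each permutation. The lower bound follows by counting summaries.

### 4.1 A Family of Graphs

Let $w,m\ge1$, and let $V$ be a set of $4wm$ consecutive symbolic constants. We identify $V$ with $[4w]\times[m]$ in lexicographic order, and say that $(c,i)$ lies in *column* $c$ and *row* $i$.

For permutations $\alpha,\beta$ of $[m]$, we define a graph on $V$ with one edge leaving each vertex:
$$
(w,i)\to(w+1,\alpha(i)),\qquad (3w,i)\to(3w+1,\beta(i)),\qquad (4w,i)\to(1,i),
$$
and $(c,i)\to(c+1,i)$ for all other $c$.

The set $I(\alpha,\beta)$ contains $e(x,y)$ for every edge. For $\Pi_R$, it also contains the atom $src((1,1))$ and the atoms $reach(x)$ for all $x\in V$. For $\Pi_{TC}$, it also contains $t(x,y)$ for all $x,y\in V$.

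The graph is a disjoint union of cycles, and $I(\alpha,\beta)$ is stable iff there is only one cycle. This means that $(\alpha,\beta)$ belongs to
$$
H_m=\{(\alpha,\beta)\mid\beta\circ\alpha\text{ is an }m\text{-cycle}\}.
$$

A *rectangle* is a product of two sets of permutations. We use the known lower bound on the nondeterministic communication complexity of deciding whether two perfect matchings form a Hamiltonian cycle.

**Theorem 4.1 ([Raz and Spieker, 1995]).** *There is $\gamma>0$ such that, for all sufficiently large $m$, if $H_m$ is a union of $N$ rectangles, then $\log N\ge\gamma\, m\log\log m$.*

### 4.2 Exchanging a Permutation

Fix a prenex sentence $F$ with $d\ge2$ quantifier blocks of at most $r\ge1$ variables each. Set $w=2(r+1)^d$. By (O), we can choose $V$ so that it contains no object constant of $F$.

The summary of a permutation describes the $2w$ columns around it.

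**Definition 4.2 (Windows and Types).** For $\chi:[2w]\times[m]\to[L]$, the *window* $W(\alpha,\chi)$ is the structure on $[2w]\times[m]$ with the following relations:

- the lexicographic order,
- the edges of the above graph between these vertices,
- one unary relation for each column and one for each colour in $[L]$.

For a tuple $\mathbf u$ of $dr$ elements, $tp_0(\mathbf u)$ is the set of atomic formulas, including equalities, that it satisfies. For $1\le k\le d$ and a tuple $\mathbf u$ of $(d-k)r$ elements, let
$$
tp_k(\mathbf u)=\{tp_{k-1}(\mathbf u\mathbf v)\mid\mathbf v\text{ is a tuple of }r\text{ elements}\}.
$$
The *type* of the window is $tp_d$ of the empty tuple.

There are at most
$$
a(L)=(2wL)^{dr}\,8^{(dr)^2}
$$
possible values of $tp_0$. Hence there are at most $\exp_d(a(L))$ types of windows, independently of $m$.

For $\chi:V\to[L]$, let $\chi_1$ and $\chi_2$ be its restrictions to the first and the last $2w$ columns, the latter renumbered from $1$.

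**Lemma 4.3 (Exchange).** *Let $I_0$ be a set of atoms in which no element of $V$ occurs. Let $J$ be an extension of $I(\alpha,\beta)\cup I_0$ that satisfies $F$ and has at most $L$ levels, and let $\chi:V\to[L]$ give the class of each vertex. Suppose that*

- *$W(\alpha',\chi_1)$ has the same type as $W(\alpha,\chi_1)$, and*
- *$W(\beta',\chi_2)$ has the same type as $W(\beta,\chi_2)$.*

*Then $F$ holds in the extension $J'$ of $I(\alpha',\beta')\cup I_0$ that interprets the auxiliary symbols as $J$ does. If $F$ is order-free, it suffices that the types agree after the order is removed from the windows.*

The idea, which goes back to [Schwentick, 1996], is to match elements near the change by means of the types and to match all other elements with themselves. An unused strip of columns separates the two cases.

*Proof.* We may change one permutation at a time. We treat the case $\beta'=\beta$. The other case is the same with the columns shifted by $2w$.

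Define a distance by $\delta(c,i)=w+1-c$ for $c\le w$ and $\delta(c,i)=c-w$ for $w<c\le2w$. All other precomputed terms have distance $w+1$. We use four facts:

1. The distances of the endpoints of an edge differ by at most $1$.
2. $J$ and $J'$ differ only in edges between elements of distance $1$.
3. For $h\le w$, the elements of distance at most $h$ form an interval of the precomputed terms.
4. The vertex $(1,1)$ has distance at least $w$.

Let $\mathbf a,\mathbf a'$ be tuples of precomputed terms of equal length. We call them *$k$-similar* if the following data exist:

- integers $0\le lo<hi\le w$ with $hi-lo\ge2(r+1)^k$, and
- tuples $\mathbf u$ in $W(\alpha,\chi_1)$ and $\mathbf u'$ in $W(\alpha',\chi_1)$, of length $(d-k)r$, with $tp_k(\mathbf u)=tp_k(\mathbf u')$,

such that every pair $(a_i,a_i')$ is of one of two kinds:

- *outer*: $a_i=a_i'$ and $\delta(a_i)\ge hi$;
- *inner*: $\delta(a_i)\le lo$ and $(a_i,a_i')=(u_h,u_h')$ for some $h$.

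The tuples $\mathbf u$ and $\mathbf u'$ satisfy the same atomic formulas. Thus the members of an inner pair have the same column and colour, and the definition is symmetric. The empty tuples are $d$-similar, with $lo=0$ and $hi=w$.

*Extending similar tuples.* Let $\mathbf a,\mathbf a'$ be $k$-similar with $k\ge1$, and let $\mathbf b$ consist of at most $r$ terms. Put $s=2(r+1)^{k-1}$. One of the $r+1$ disjoint open intervals
$$
(lo+hs,\ lo+(h+1)s),\qquad 0\le h\le r,
$$
contains no value $\delta(b_i)$. Let $lo'$ and $hi'$ be its endpoints, so that $lo\le lo'<hi'\le hi$.

Collect the entries of $\mathbf b$ of distance at most $lo'$, and pad them to an $r$-tuple $\mathbf v$ of window elements. Since $tp_k(\mathbf u)=tp_k(\mathbf u')$, there is $\mathbf v'$ with $tp_{k-1}(\mathbf u\mathbf v)=tp_{k-1}(\mathbf u'\mathbf v')$. Obtain $\mathbf b'$ from $\mathbf b$ by replacing the collected entries by their counterparts in $\mathbf v'$. Then $\mathbf a\mathbf b$ and $\mathbf a'\mathbf b'$ are $(k-1)$-similar. Numerals are never replaced, so sorts are respected. By symmetry, we can also find $\mathbf b$ when $\mathbf b'$ is given.

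*Atomic formulas.* Let $\mathbf a,\mathbf a'$ be $0$-similar. The inner pairs form a partial injection that preserves columns and colours. Extend it to a permutation $g$ that preserves columns and colours and moves only elements of distance at most $lo$. Then $g(\mathbf a)=\mathbf a'$, and $g$ preserves the auxiliary symbols by Definition 3.2.

By induction on terms, if a term of $F$ has value $x$ in $J$ under $\mathbf a$, then it has value $g(x)$ in $J'$ under $\mathbf a'$. As all functions are integer-valued, $x$ is an entry of $\mathbf a$, a numeral, or an object constant of $F$. In the last two cases it lies outside $V$, and we count it as outer.

The permutation $g$ preserves equality, the auxiliary predicates, $reach$ and $t$. By fact 4, it also preserves $src$. For $e$ and the order, there are three cases.

- Two inner values are related in the same way on both sides, because $tp_0(\mathbf u)=tp_0(\mathbf u')$.
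- Two outer values are fixed by $g$ and have distance at least $2$, so fact 2 applies.
- An inner and an outer value are not adjacent on either side, by fact 1. Their order is the same on both sides, by fact 3.

So $0$-similar tuples agree on the quantifier-free part of $F$. By the extension step and induction on $k$, $k$-similar tuples agree on the subformula of $F$ that begins with its last $k$ blocks. For $k=d$ we obtain $J'\models F$.

The order of the windows was used only for order comparisons between two inner values. These do not arise if $F$ is order-free. ∎

### 4.3 The Lower Bound Theorem

**Theorem 4.4 (Lower Bound).** *Assume (O), and let $d\ge2$. Let $F$ be a $\forall_d$ or $\exists_d$ finite translation of $\Pi_R$ or $\Pi_{TC}$. Then there is $\varepsilon>0$ such that, for all sufficiently large $n$, some finite stable model $I$ with at most $n$ symbolic constants satisfies*
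$$
lev_F(I)\ge(\log^{(d-1)}n)^{\varepsilon}.
$$
*If $F$ is order-free, the right-hand side can be replaced by $n^{\varepsilon}$.*

*Proof.* Put $F$ in prenex form, choose $w$ and $V$ as in Section 4.2, with $m=\lfloor n/(4w)\rfloor$. Let $L$ be the maximum of $lev_F(I(\alpha,\beta))$ over $(\alpha,\beta)\in H_m$. We may assume that $L$ is finite.

For each $(\alpha,\beta)\in H_m$, choose an extension with at most $L$ levels that satisfies $F$. It yields a colouring $\chi:V\to[L]$ and the types $\theta_1,\theta_2$ of the two windows. The rectangle
$$
\{\alpha'\mid W(\alpha',\chi_1)\text{ has type }\theta_1\}\times\{\beta'\mid W(\beta',\chi_2)\text{ has type }\theta_2\}
$$
contains $(\alpha,\beta)$. For every $(\alpha',\beta')$ in this rectangle, Lemma 4.3 gives an extension of $I(\alpha',\beta')$ that satisfies $F$. Hence $I(\alpha',\beta')$ is stable, and the rectangle is contained in $H_m$.

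The rectangle depends only on $(\chi,\theta_1,\theta_2)$. So $H_m$ is a union of at most $L^{4wm}\exp_d(a(L))^2$ rectangles, and Theorem 4.1 gives
$$
\gamma\, m\log\log m\ \le\ 4wm\log L+2\exp_{d-1}(a(L)).\tag{1}
$$
One of the two summands is at least half of the left-hand side.

- If it is the first, then $L\ge(\log m)^{\gamma/(8w)}$.
- If it is the second and $m$ is large, then $\exp_{d-1}(a(L))\ge m$. Thus $a(L)\ge\log^{(d-1)}m$, and $a$ is a fixed polynomial.

For large $n$ we have $\log m\ge\log^{(d-1)}m\ge\frac12\log^{(d-1)}n$. In both cases the first claim follows.

Now let $F$ be order-free, and use an order-free prenex form. Take any $(\alpha,\beta)\in H_m$ with its colouring $\chi$. If $m>L^w$, then two rows $i\ne i'$ have the same colours in columns $1,\dots,w$. Let $\alpha'=\alpha\circ(i\ i')$. Swapping the two rows in these columns is an isomorphism from $W(\alpha,\chi_1)$ to $W(\alpha',\chi_1)$ once the order is removed. Lemma 4.3 gives $(\alpha',\beta)\in H_m$. This is impossible, since $\beta\circ\alpha$ and $\beta\circ\alpha'$ have opposite signs. Hence $L\ge m^{1/w}$. ∎

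For infinite models, one example defeats all translations at once.

**Corollary 4.5.** *Assume (O). Each of $\Pi_R$ and $\Pi_{TC}$ has a stable model $I_\infty$ such that $lev_F(I_\infty)=\infty$ for every translation $F$ of that program.*

*Proof.* For all $w,m\ge1$ and $(\alpha,\beta)\in H_m$, place a copy of $I(\alpha,\beta)$ on its own interval of constants, with all intervals disjoint. The union $I_\infty$ is stable.

Suppose that an extension with $L<\infty$ levels satisfies $F$, and let $w$ be the parameter belonging to $F$. For large $m$, no copy with parameters $w,m$ contains an object constant of $F$. Apply Lemma 4.3 to each such copy, with $I_0$ the rest of $I_\infty$. Since $I(\alpha',\beta')\cup I_0$ is stable only if $(\alpha',\beta')\in H_m$, we obtain rectangles exactly as above. Thus (1) holds for a fixed $L$ and all large $m$, a contradiction. ∎

## 5 A Translation with Few Levels

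We now show that the first bound of Theorem 4.4 is attained for every program. Fix $\Pi$, $d\ge2$ and $j\ge1$. The only auxiliary symbol is a unary function $lvl$ from general terms to integers.

The construction has three steps. In Section 5.1, the levels of neighbouring constants jointly spell out an integer address for each relevant constant. Section 5.2 shows that the addressed constants suffice to decide stability. In Section 5.3, we copy the model into the integers and check stability there.

The variables $X,Y,Z,A,B$ are general, and $K,M,N,P$ are of sort integer. Every axiom below is a conjunction of sentences $\forall\mathbf X(G\to H)$ in which $G$ is $\exists_d$ and $H$ is $\exists_1$. Since $d\ge2$, all axioms are $\forall_d$.

### 5.1 Addresses

We write $\ell$ for the term $lvl(\mathit{inf})$ and $Sym(X)$ for $X\ne\mathit{inf}\land lvl(X)\ge2$. The first axiom makes $Sym$ define $S$.

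**(A0)** $\ell\ge0$, $\ lvl(\mathit{sup})=0$, $\ \forall N(0\le lvl(N)\le1)$, and
$$
\forall X\big(Sym(X)\lor X=\mathit{inf}\lor X=\mathit{sup}\lor\exists N(X=N)\big).
$$

The case $\ell=0$ serves models with infinitely many symbolic constants.

**(A1)** If $\ell=0$, then $lvl$ is injective on $Sym$, and every $N\ge2$ is the level of some element of $Sym$.

The axioms (A2)–(A5) below all have the additional premise $\ell\ge1$.

**Labels.** For $\ell\ge1$, a *label* consists of a letter and $2d-1$ Boolean flags. The letters are $\bullet$ and the pairs $(h,a)$ with $h\in[j]$ and $0\le a<\ell$. The flags are $dom$ and, for $0\le k\le d-2$, $mark_k$ and $bit_k$. There are
$$
\lambda(\ell)=2^{2d-1}(j\ell+1)
$$
labels, which we number computably from $0$. The label of $X\in S$ is the one with number $(lvl(X)-2)\bmod\lambda(\ell)$. A statement about the label of $X$ always includes $Sym(X)$. By Section 2.3, we treat such statements as quantifier-free.

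**The base word.** For $0\le P<\ell^j$, let $P_1,\dots,P_j$ be the digits of $P$ in base $\ell$, most significant first. (For $\ell=1$, all digits are $0$.) Define
$$
u_P=(1,P_1)\cdots(j,P_j)\ \bullet\ (j,P_j)\cdots(1,P_1),\qquad u=u_0u_1\cdots u_{\ell^j-1}.
$$
The digits are mirrored so that an existential formula can locate the centre of $u_P$. Saying that the digits are adjacent would cost a further quantifier block.

We also define the following computable functions of $\ell$:
$$
b_0=\ell^j,\qquad m_0=|u|=(2j+1)\ell^j,\qquad b_{k+1}=m_{k+1}=m_k2^{b_k}.
$$

Let $Succ(X,Y)$ be the $\forall_1$ formula $Sym(X)\land X<Y\land\forall Z\,\neg(X<Z<Y)$. By (O), it defines $Y=X^+$ on $S$.

**(A2)** If $Succ(X_0,X_1),\dots,Succ(X_{3j},X_{3j+1})$, then the letters of $X_0,\dots,X_{3j+1}$ form a factor of $uuu\cdots$.

Let $Pos_0(X,N)$ say that $0\le N<m_0$ and that the letters of $X$ and its next $3j$ successors occur in $uuu\cdots$ starting at position $N$. Positions are counted from $0$. This formula is $\exists_2$.

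Let $Slot_0(A,B,Y,P)$ say that $0\le P<b_0$, that $Y$ has letter $\bullet$, and that there are
$$
A\le Y_1<\dots<Y_j<Y<Z_j<\dots<Z_1<B
$$
such that $Y_h$ and $Z_h$ have letter $(h,P_h)$ for every $h$. This formula is $\exists_1$.

**Lemma 5.1.**

1. *A factor of $uuu\cdots$ of length $3j+1$ determines its starting position modulo $m_0$.*
2. *Suppose that the letters of the interval $[A,B)$ spell $u$, and let $0\le P<b_0$. Then $Slot_0(A,B,Y,P)$ holds iff $Y$ is the centre of $u_P$.*

*Proof.* For the first claim, one of the last $2j+1$ letters of the factor is $\bullet$. The $j$ letters before it belong to the factor, and they identify the word $u_P$ of which it is the centre.

For the second claim, the centre of $u_P$ clearly satisfies the formula. Conversely, we show by induction on $h$ that $[Y_h,Z_h]$ meets only words $u_Q$ whose index begins with the digits $P_1,\dots,P_h$. This holds for the words containing $Y_h$ and $Z_h$, by their letters and the induction hypothesis. It then holds for the words in between, since indices with a given prefix are consecutive. For $h=j$, we find that $Y$ lies in $u_P$. ∎

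**Nested counters.** Suppose that we can count constants modulo $m_k$. This divides $S$ into blocks of length $m_k$, each of which can store $b_k$ bits. Reading these bits lets us count modulo $m_{k+1}$. We always read the block *after* the current one, because (O) guarantees successors but not predecessors.

For $0\le k\le d-2$, let $Next_k(X,A)$ be
$$
X<A\land mark_k(A)\land\forall Z(X<Z<A\to\neg mark_k(Z)).
$$
For $k\ge1$, let $Slot_k(A,B,Y,P)$ be $A\le Y<B\land Pos_k(Y,P)$. Let $Pos_{k+1}(X,N)$ be
$$
\begin{aligned}
\exists A,B,K,M\,\big(&Pos_k(X,M)\land Next_k(X,A)\land Next_k(A,B)\\
&\land\ 0\le K<2^{b_k}\land N=m_kK+M\\
&\land\ \forall Y,P\,(Slot_k(A,B,Y,P)\to(bit_k(Y)\leftrightarrow Bit(K,P)))\big),
\end{aligned}
$$
where $Bit(K,P)$ says that the binary digit of $K$ of weight $2^P$ is $1$. By induction, $Slot_k$ is $\exists_{k+1}$ and $Pos_{k+1}$ is $\exists_{k+2}$. In particular, $Pos_0,\dots,Pos_{d-1}$ are all $\exists_d$.

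For $0\le k\le d-2$, we add the universal closures of the following formulas.

**(A3)** $Succ(X,Y)\land Pos_k(X,N)\land Pos_k(Y,M)\to M\equiv N+1\pmod{m_k}$.

**(A4)** $Pos_k(X,N)\to(mark_k(X)\leftrightarrow N=0)$.

Finally, we define a quantifier-free formula $Dom$ and an $\exists_d$ formula $Addr$:
$$
\begin{aligned}
Dom(X)&:\quad(\ell=0\land Sym(X))\lor(\ell\ge1\land dom(X)),\\
Addr(X,N)&:\quad Dom(X)\land\big((\ell=0\land lvl(X)=N+2)\lor(\ell\ge1\land Pos_{d-1}(X,N))\big).
\end{aligned}
$$

**(A5)** $\exists X\,Dom(X)$, and the universal closures of
$$
\begin{aligned}
&Addr(X,N)\land Addr(Y,M)\land X<Y\to N<M,\\
&Addr(X,N)\land\forall Z(Z<X\to\neg Dom(Z))\to N=0,\\
&Addr(X,N)\land Addr(Y,M)\land X<Y\land\forall Z(X<Z<Y\to\neg Dom(Z))\to M=N+1.
\end{aligned}
$$

We write $D$ for the subset of $S$ defined by $Dom$. The next two lemmata show that the axioms force correct addresses and that they can be satisfied with few levels.

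**Lemma 5.2.** *Suppose that (A0)–(A5) hold. If $\ell=0$, then $D=S$ and $Addr$ defines a bijection from $D$ to $\mathbb N$. If $\ell\ge1$, then $D$ is finite and nonempty, and $Addr$ defines the increasing bijection from $D$ to $\{0,\dots,|D|-1\}$.*

*Proof.* The case $\ell=0$ is (A1). Let $\ell\ge1$. We show by induction on $k\le d-1$ that $Pos_k$ is the graph of a function $c_k:S\to\{0,\dots,m_k-1\}$. For $k=0$, this follows from (O), (A2) and Lemma 5.1.

Assume it for some $k\le d-2$. By (A3), $c_k$ increases by one modulo $m_k$ along successors. By (A4), its zeros are exactly the constants with flag $mark_k$. So for each $X\in S$ there are unique $A,B$ with $Next_k(X,A)$ and $Next_k(A,B)$. The interval $[A,B)$ consists of $m_k$ consecutive constants, on which $c_k$ takes the values $0,\dots,m_k-1$ in order. For $k=0$, their letters spell $u$.

Hence $Slot_k(A,B,Y,P)$ assigns exactly one $Y$ to each $P$ with $0\le P<b_k$, and none to any other $P$. For $k=0$ this is Lemma 5.1. Therefore exactly one $K$ satisfies the definition of $Pos_{k+1}$, which completes the induction.

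By (A5), $c_{d-1}$ is strictly increasing on $D$. Its range is finite, so $D$ is finite. The remaining parts of (A5) give the claim. ∎

**Lemma 5.3.** *Let $\ell\ge1$, and let $T\subseteq S$ with $1\le|T|\le\exp_{d-1}(\ell^j)$. Then (A0)–(A5) are satisfied by a function $lvl$ with $lvl(\mathit{inf})=\ell$, with $T\subseteq D$, and with all values in $\{0,\dots,\lambda(\ell)+1\}$. They can also be satisfied with $lvl(\mathit{inf})=0$. In both cases, the levels of the numerals can be chosen freely from $\{0,1\}$.*

*Proof.* For $lvl(\mathit{inf})=0$, use any bijection from $S$ to $\{2,3,\dots\}$.

Let $\ell\ge1$. The successor function divides $S$ into chains, each ordered like $\mathbb N$ or $\mathbb Z$. Number each chain increasingly by $\mathbb N$ or $\mathbb Z$, and write $pos(X)$ for the number of $X$. A *$k$-block* is a maximal subset of a chain on which $\lfloor pos(X)/m_k\rfloor$ is constant. Each $k$-block is an interval of $m_k$ constants and is immediately followed by another $k$-block.

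Give $X$ the letter at position $pos(X)\bmod m_0$ of $u$. Set $mark_k(X)$ iff $m_k$ divides $pos(X)$. Then (A2) holds, and $Pos_0$ defines $pos(X)\bmod m_0$.

Suppose that $Pos_k$ defines $pos(X)\bmod m_k$. We can prescribe any number $0\le K<2^{b_k}$ for each $k$-block by writing its binary digits into the flags $bit_k$ of the $b_k$ distinct slots of the following block. Different blocks have different following blocks, so no conflict arises. All other flags $bit_k$ are false.

For $k<d-2$, prescribe $\lfloor pos(X)/m_k\rfloor\bmod2^{b_k}$ for the block of $X$. Then $Pos_{k+1}$ defines $pos(X)\bmod m_{k+1}$. This establishes (A3) and (A4) for all $k\le d-2$.

For $k=d-2$, list the blocks that meet $T$ in increasing order as $C_0,\dots,C_{s-1}$. Since $b_{h+1}\ge2^{b_h}$ for all $h$, we have
$$
s\le|T|\le\exp_{d-1}(\ell^j)\le2^{b_{d-2}}.
$$
Prescribe $i$ for $C_i$ and $0$ for all other blocks. Set $dom$ exactly on $C_0\cup\dots\cup C_{s-1}$. Then $Pos_{d-1}$ numbers this union consecutively from $0$, so (A5) holds.

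Finally, let $lvl(X)$ be $2$ plus the number of the label of $X$, and let $lvl(\mathit{sup})=0$. The levels of the numerals are constrained only by (A0). ∎

### 5.2 Restricting the Instances

A rule such as $p\leftarrow a<X\land X<b$ can depend on constants that do not occur in $I$. We must therefore give addresses to some of these constants as well.

A symbolic constant is *active* if it occurs in $I$ or in a term of $\Pi$. This is expressed by an $\exists_1$ formula $Act(X)$. Let $End(X)$ be $Act(X)\lor X=\mathit{inf}\lor X=\mathit{sup}$. Let $v\ge1$ bound the number of variables in each rule of $\Pi$. We add the universal closures of the following formulas.

**(B1)** $Act(X)\to Dom(X)$.

**(B2)**
$$
\begin{aligned}
&End(A)\land End(B)\land A<X<B\land Sym(X)\land\neg Dom(X)\\
&\qquad\to\exists Y_1,\dots,Y_v\Big(A<Y_1<\dots<Y_v<B\land\bigwedge_iDom(Y_i)\Big).
\end{aligned}
$$

If finitely many constants are active, a *gap* is the set of symbolic constants strictly between two consecutive elements of $End$. Then (B2) says that every gap is contained in $D$ or has at least $v$ elements in $D$.

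Let $U$ consist of $D$, the numerals, $\mathit{inf}$ and $\mathit{sup}$. A *$U$-instance* of a rule replaces its variables by elements of $U$.

**Lemma 5.4.** *Suppose that an extension of $I$ satisfies (A0)–(A5), (B1) and (B2). Then $I$ is stable iff $I\models\tau(R)$ for all $U$-instances $R$ and every atom of $I$ occurs in a derivation that uses only $U$-instances.*

*Proof.* If $D=S$, this is Lemma 2.2. Otherwise $D$ is finite, and by (B1) finitely many constants are active.

Consider an instance $R\sigma$ of a rule $R$. In each gap not contained in $D$, the substitution $\sigma$ takes at most $v$ values. Map these values increasingly to elements of $D$ in the same gap. Extend this by the identity on all terms outside such gaps. The resulting partial map $h$ is strictly increasing, and $\sigma'=h\circ\sigma$ gives a $U$-instance.

For every term $t$ of $R$, we have $vals(t\sigma')=h(vals(t\sigma))$. This is immediate for variables and constants. For compound terms it follows by induction, because $h$ fixes numerals and maps no other term to a numeral.

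Let $\mathbf r$ be a tuple in the domain of $h$. If it contains an inactive symbolic constant, then so does $h(\mathbf r)$, and neither $p(\mathbf r)$ nor $p(h(\mathbf r))$ belongs to $I$. Otherwise $h(\mathbf r)=\mathbf r$.

Consequently, corresponding literals, comparisons and heads of $R\sigma$ and $R\sigma'$ have the same truth value in $I$. The two instances also derive the same atoms of $I$ from every $H\subseteq I$. The claim follows from Lemma 2.2. ∎

### 5.3 Checking Stability

We give each $x\in U$ an integer *name*. The names of $\mathit{inf}$ and $\mathit{sup}$ are $0$ and $3$. The numeral $N$ has name $3N+1$, and the constant with address $N$ has name $3N+2$. The relation $Name(X,N)$ is $\exists_d$.

Let $\Theta$ consist of the following atomic formulas:

- $p(X_1,\dots,X_k)$ for each predicate $p/k$ of $\Pi$,
- $X_1<X_2$, and
- $X_1=c$ for each symbolic constant $c$ in a term of $\Pi$.

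A *question* is a natural number $M$ or a pair $(\theta,\mathbf N)$, where $\theta\in\Theta$ and $\mathbf N$ is a tuple of integers of matching length. We fix a computable enumeration of the questions, so that an infinite binary sequence $\Delta$ gives an answer $\Delta(q)$ to every question $q$.

**Definition 5.5 (Diagram).** The sequence $\Delta$ is a *diagram* if

1. $\Delta(M)=1$ iff $M$ is an address, and
2. whenever $\mathbf N$ names a tuple $\mathbf x$ of elements of $U$, we have $\Delta(\theta,\mathbf N)=1$ iff $\theta(\mathbf x)$ holds.

We store a binary sequence in the levels of the numerals.

**(C1)** $lvl(1)=1\land\forall N\big(N\ge1\to lvl(N)=lvl(2N)+lvl(2N+1)\big)$.

By (A0), these levels are $0$ or $1$. So (C1) says that the positive integers of level $1$ form one infinite branch of the binary tree. After deleting the leading $1$, their binary expansions are exactly the prefixes of a sequence $\Delta$. Every sequence can be stored in this way.

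The statements $\Delta(q)=1$ and $\Delta(q)=0$ are both $\exists_1$, since each says that some positive integer of level $1$ has the required digit. Hence $\Delta(q)=1\leftrightarrow H$ can be written as an $\exists_1$ formula whenever $H$ is quantifier-free. We add the universal closures of the following formulas.

**(C2)** For every $\theta\in\Theta$: $\ \bigwedge_iName(X_i,N_i)\to(\Delta(\theta,\mathbf N)=1\leftrightarrow\theta(\mathbf X))$.

**(C3)** $\ell=0\land M\ge0\to\Delta(M)=1$, and
$$
\ell\ge1\land M\ge0\land Addr(X,N)\land\forall Z(X<Z\to\neg Dom(Z))\to(\Delta(M)=1\leftrightarrow M\le N).
$$

By Lemma 5.2, (C2) and (C3) say precisely that $\Delta$ is a diagram.

**Lemma 5.6.** *There is an oracle Turing machine, depending only on $\Pi$, with the following property. Under the hypotheses of Lemma 5.4, and with any diagram as its oracle, it halts on all integer inputs iff $I$ is stable.*

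*Proof.* With a diagram, the machine can recognise names and find the names of the constants of $\Pi$. It can compute the finitely many values of each term in a $U$-instance. These values lie in $U$, so it can evaluate the corresponding atoms and comparisons. It can therefore decide whether $I$ satisfies a given $U$-instance. It can also decide whether a given sequence of atoms over $U$, with a given $U$-instance for each, is a derivation.

The machine reads its input as a task, under a computable enumeration of all tasks of the following two kinds.

1. *A rule and a tuple of integers for its variables.* The machine halts unless the integers are names and $I$ violates the resulting instance.
2. *A predicate and a tuple of integers for its arguments.* If the integers name an atom of $I$, the machine searches for a derivation of it by $U$-instances and halts on finding one. Otherwise it halts at once.

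By (B1), every atom of $I$ has its arguments in $U$. The claim now follows from Lemma 5.4. ∎

Let $Halt(K,N)$ be the following computable relation. The integer $N\ge1$ codes a binary string $z$ as above, and on input $K$ the machine halts within $|z|$ steps, with all its oracle questions answered by $z$. Our last axiom is

**(C4)** $\forall K\exists N\,(lvl(N)=1\land Halt(K,N))$.

A halting computation asks finitely many questions. Hence (C4) says that the machine with oracle $\Delta$ halts on every input.

### 5.4 The Upper Bound Theorem

**Theorem 5.7 (Upper Bound).** *Assume (O). For every mini-gringo program $\Pi$, every $d\ge2$ and every $\varepsilon>0$, there is a $\forall_d$ translation $F$ of $\Pi$ whose only auxiliary symbol is a unary function, such that*
$$
lev_F(n)\le(\log^{(d-1)}n)^{\varepsilon}
$$
*for all sufficiently large $n$. Moreover, on stable models with at most $n$ symbolic constants, all values of the function can be taken to be natural numbers below this bound.*

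*Proof.* Choose $j>1/\varepsilon$, and let $F$ be the conjunction of (A0)–(A5), (B1), (B2) and (C1)–(C4).

Suppose that an extension of $I$ satisfies $F$. Then the stored sequence is a diagram, and the machine halts on all inputs. By Lemma 5.6, $I$ is stable.

Conversely, let $I$ be stable. If infinitely many symbolic constants occur in $I$, apply Lemma 5.3 with $lvl(\mathit{inf})=0$. Then $D=S$, so (B1) and (B2) hold.

Now suppose that at most $n$ symbolic constants occur in $I$, and let $c$ be the number of symbolic constants in the terms of $\Pi$. Let $T$ consist of the active constants and $v$ elements of each gap, or the whole gap if it has fewer elements. Then
$$
1\le|T|\le(v+1)(n+c+1).
$$
Apply Lemma 5.3 with the least $\ell\ge1$ such that $\exp_{d-1}(\ell^j)\ge(v+1)(n+c+1)$. Since $T\subseteq D$, the axioms (B1) and (B2) hold. All values of $lvl$ lie below
$$
\lambda(\ell)+2=O\big((\log^{(d-1)}n)^{1/j}\big),
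$$
which is at most $(\log^{(d-1)}n)^\varepsilon$ for large $n$.

In both cases, store a diagram in the levels of the numerals. This does not affect the addresses, and it establishes (C1)–(C3). Axiom (C4) holds by Lemma 5.6. ∎

Theorems 4.4 and 5.7 together determine which bounds on the number of levels can be achieved.

**Theorem 5.8 (Levels versus Alternation).** *Assume (O). For $d\ge2$ and any function $L:\mathbb N\to\mathbb N$, the following are equivalent.*

1. *Every mini-gringo program has a $\forall_d$ translation $F$, with one unary function as its only auxiliary symbol, such that $lev_F(n)\le L(n)$ for all large $n$.*
2. *$\Pi_R$ has a $\forall_d$ translation $F$ such that $lev_F(n)\le L(n)$ for all large $n$.*
3. *There is $\varepsilon>0$ such that $L(n)\ge(\log^{(d-1)}n)^\varepsilon$ for all large $n$.*

*The same holds with $\Pi_{TC}$ in place of $\Pi_R$.*

*Proof.* The second statement is a special case of the first. It implies the third by Theorem 4.4, and the third implies the first by Theorem 5.7. ∎

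### 5.5 Limitations

The sentence of Theorem 5.7 contains Diophantine definitions of computations. Its purpose is to show that the lower bound is optimal, and we do not expect it to help a theorem prover.

Few levels do not mean little auxiliary information overall. Our translation stores a copy of the model in the levels $0$ and $1$ of the numerals. The lower bound permits this too: it shows that no amount of information about the integers removes the need to distinguish symbolic constants.

Finally, the lower bound needs some assumption on the order. Suppose that exactly one symbolic constant lies between $N$ and $N+1$ for every $N\ge0$, and that there are no others. Then $N<X<N+1$ already defines addresses. We can use this formula as $Addr$ and replace (A1)–(A5) by $\ell=0$. Sections 5.2 and 5.3 then give a translation in which all symbolic constants have level $2$.

## 6 Conclusion

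### 6.1 Contributions

Under assumption (O), we have determined up to a polynomial how many levels are needed to translate all mini-gringo programs with a given number of quantifier blocks. Without leaving the $\forall\exists$ form of ordered completion, its level functions can be replaced by one unary function with $(\log n)^\varepsilon$ values. No sentence of this form gets by with $(\log n)^{o(1)}$ levels for reachability or transitive closure. Each further block adds one logarithm to both bounds, so no fixed sentence for these programs achieves even $O(\log^*n)$ levels. Among order-free translations of the two programs, ordered completion with level mapping is already optimal up to a polynomial.

### 6.2 Related Work

**Translations of programs.** Numerical derivation levels for propositional programs appear in [Ben-Eliyahu and Dechter, 1994; Janhunen, 2004; Niemelä, 2008]. For programs with variables, [Asuncion et al., 2012] use comparison predicates of arity up to $2k$ for predicates of arity $k$. On finite structures, [Zhang and Zhang, 2014] reduce the auxiliary arity to $k$ by using functions. Our starting point, [Heuer, 2025], covers mini-gringo and infinite models. These works do not determine how finely the auxiliary symbols must distinguish the domain.

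**Connectivity with unary predicates.** A fixed number of existentially quantified unary predicates cannot express connectivity of finite graphs [Fagin, 1975; Fagin et al., 1995], even in the presence of a linear order [Schwentick, 1996]. In our terms, the last result excludes a bounded number of levels in a logic without the integer sort.

Two ideas in Section 4 are Schwentick's: graphs built from permutations between columns, and the extension of a local strategy across an unused strip. We combine them with the theorem of [Raz and Spieker, 1995] and with a count of types by quantifier blocks. This keeps the number of vertices linear in the number of rows and gives the optimal number of logarithms. We are not aware of an earlier determination of this rate or of a matching upper bound.

The order-free part of Theorem 4.4 adapts the classical edge-switching argument of [Fagin et al., 1995]. Similar polynomial bounds on the number of labels are known for locally checkable proofs [Göös and Suomela, 2016].

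**Counters and arithmetic.** Nested binary counters go back to [Stockmeyer, 1974]. Counting types and constructing succinct definitions also lead to iterated logarithms in the study of individual graphs [Pikhurko et al., 2006]. The arithmetical description of stable models by finite derivations, which underlies Lemma 5.6, is known from [Marek et al., 1994]. Section 5 combines counters with this description so that exactly $d$ quantifier blocks suffice, also on infinite models.

### 6.3 Future Work

We do not know the exact trade-off when the symbolic constants are densely ordered, since both of our proofs use consecutive constants. It is also open here how few levels suffice when a translation may compare symbolic constants but may use levels only in comparisons with one another. Our lower bound applies to such translations, while our upper bound does not. A construction in that class would be closer to the needs of automated verification.
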